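# The Optimal Kernel for Density-Convoluted Support Vector Machines and the Exact Limit of Convex Margin Classification Under Gaussian Designs

Claude

*Autonomous unpublished manuscript*

***Abstract*— Convolving the hinge loss with a kernel smooths the support vector machine (SVM). If arbitrary kernels and a linear term are allowed, this produces every convex Lipschitz margin loss. We determine the best accuracy available from all convex margin losses, for linear classifiers without intercept. The model has isotropic Gaussian predictors and an arbitrary single-index link with positive signal, or isotropic Gaussian classes. The lower bound holds even if an oracle chooses the loss and the penalty after seeing the data and the true direction. With a ridge penalty and $p/n\to\kappa>0$, we find the exact limiting error, construct kernels that approach it, and attain it by hold-out selection. In single-index models whose link favors the correct sign, the ridge SVM falls strictly short of this limit. When the effective dimension is $o(n)$ and at least polylogarithmic, we find the exact constant, both for ridge penalties and, under conditions on the nonzero coefficients, for the elastic net. For example, with labels flipped at rate $q$, the smallest squared angular error of any ridge-penalized convex margin classifier is asymptotically $\pi qp/\{2(1-q)(1-2q)^2n\}$.**

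***Index Terms*— Classification, convex surrogate loss, DCSVM, Gaussian comparison, high dimension, isotonic projection.**

## I. Introduction

The SVM, logistic regression and distance weighted discrimination all minimize a convex function of the margins plus a penalty. Wang, Zhou, Gu and Zou [16] added the density-convoluted SVM (DCSVM), whose loss is the hinge loss convolved with a kernel. They proved that its elastic-net version has the same convergence rate as the sparse SVM, and their experiments showed better predictions. A rate cannot explain such an improvement, nor can it say which kernel to use.

The kernel is the second derivative of the loss. Choosing the best kernel therefore amounts to a general question: how accurate can convex margin minimization be? Since the kernel is an infinite-dimensional tuning parameter, an answer should allow it to be chosen from the data.

The closest results are due to Taheri, Pedarsani and Thrampoulidis [13], [14]. For a loss fixed in advance and $p$ proportional to $n$, they obtain a lower bound in terms of Fisher information and a candidate optimal loss. Attaining that bound by a convex method requires the candidate to be convex. Related constructions appear in [1], [2], [9]. For fixed-dimensional linear regression, Feng, Kao, Xu and Samworth [7] show that the best convex loss comes from projecting the score onto the decreasing functions. We borrow that idea. Celentano and Montanari [4] establish a barrier for convex penalties in regression.

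This paper gives three results for the Gaussian models of Section II.

1. A lower bound holds simultaneously for all convex losses and all tuning parameters, once the effective dimension exceeds a power of $\log(np)$. The link need not be smooth, monotone or log-concave.
2. For ridge penalties and $p/n\to\kappa>0$, the bound is exact. It is approached by DCSVMs with an explicit kernel, generally asymmetric, and a linear term. The SVM cannot reach it unless the optimal loss is linear.
3. When the effective dimension is $o(n)$, the bound is exact for ridge penalties, and for the elastic net under Assumption 2. One number, the convex information of the margin distribution, gives the constant in both cases.

The lower bound applies Gordon's inequality to the primal and dual problems, with the loss itself among the indices. The primal step follows the Moreau-envelope idea of [17]. Pairing it with the dual step reduces every solution to a one-dimensional variational inequality, without any uniqueness or curvature assumption.

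## II. Density-Convoluted SVM and Convex Margin Classifiers

### A. Notation and Model

We write $\|\cdot\|$ for the Euclidean or $L^2$ norm, $L^*$ for the convex conjugate of $L$, and $\ell=\log(np)$. The variable $G$ is standard normal and independent of everything else. Its density and distribution function are $\phi$ and $\Phi$. Constants $c,C$ do not depend on $n$.

The data $(y_i,\mathbf x_i)\in\{-1,1\}\times\mathbb R^p$, $i\le n$, are i.i.d., and $\mathbf a_i=y_i\mathbf x_i$.

*Assumption 1:* For a unit vector $\boldsymbol\theta$, we have $\mathbf a_i=M_i\boldsymbol\theta+\mathbf z_i$, where $\mathbf z_i\sim N(\mathbf 0,\mathbf I-\boldsymbol\theta\boldsymbol\theta^{\rm T})$ is independent of $M_i$. The margin $M$ has a fixed density $f(m)\le Ce^{-m^2/C}$ and mean $\mu>0$.

This covers the *single-index model*
$$\mathbf x\sim N(\mathbf 0,\mathbf I),\qquad {\rm P}(y=1\mid\mathbf x)=\eta(\mathbf x^{\rm T}\boldsymbol\theta)$$
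for every measurable link $\eta$ with $\mu>0$. It also covers Gaussian classes $\mathbf x\mid y\sim N(y\mu\boldsymbol\theta,\mathbf I)$.

For $\boldsymbol\beta=b\boldsymbol\theta+\mathbf u$ with $\mathbf u\perp\boldsymbol\theta$, define ${\rm err}(\boldsymbol\beta)=\|\mathbf u\|/b$ if $b>0$, and ${\rm err}(\boldsymbol\beta)=\infty$ otherwise. A vector with error $\varepsilon<\infty$ misclassifies with probability ${\rm P}(M+\varepsilon G\le0)$. This probability is nondecreasing in $\varepsilon$ whenever $f(m)\ge f(-m)$ for $m>0$.

### B. The Family of Classifiers

For a convex function $L:\mathbb R\to\mathbb R$ and $\lambda_0,\lambda\ge0$, consider
$$\min_{\boldsymbol\beta}\ \frac1n\sum_{i=1}^nL(\mathbf a_i^{\rm T}\boldsymbol\beta)+\lambda_0\|\boldsymbol\beta\|^2+\lambda\|\boldsymbol\beta\|_1.\tag{II.1}$$
The DCSVM of [16] has $L''(m)=h^{-1}K((1-m)/h)$ for a symmetric density $K$. Conversely, the second derivative of any convex Lipschitz loss is a finite measure. That measure serves as a kernel and determines the loss up to an affine term.

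A *solution* is a nonzero minimizer of (II.1) for some $L,\lambda_0,\lambda$. We exclude only the vacuous case in which $\lambda_0=\lambda=0$ and every fitted margin minimizes $L$, as happens for $L\equiv0$. Put
$$\hat\varepsilon=\inf\{{\rm err}(\boldsymbol\beta):\boldsymbol\beta\text{ is a solution}\}.$$
The infimum is taken after the data are drawn. It therefore bounds the error of every rule for selecting a loss, a kernel, a bandwidth or a penalty.

We consider two settings, each with an effective dimension $k$.

- **Setting R (ridge).** Only $\lambda=0$ is allowed, and $k=p=O(n)$.
- **Setting S (sparse).** All $\lambda\ge0$ are allowed, Assumption 2 holds, and
$$k=2\big(s-\|\boldsymbol\theta\|_1^2\big)\log(p/s)=o(n).$$

*Assumption 2:* The vector $\boldsymbol\theta$ has $s$ nonzero entries, and $p/s\to\infty$. For a constant $c_0>0$, these entries have magnitude at least $c_0/\sqrt s$, and $\|\boldsymbol\theta\|_1^2\le(1-c_0)s$.

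Throughout, Assumption 1 holds, $n\to\infty$, and $k\ge\ell^{20}$.

## III. Theoretical Studies

For $\varepsilon>0$, let $W=M+\varepsilon G$ and define
$$\Gamma(\varepsilon)=\sup\big\{\mathbb E[(\varepsilon M-G)\zeta(W)]:\ \zeta\text{ nonincreasing},\ \mathbb E\zeta(W)^2\le1,\ \mathbb E[M\zeta(W)]\ge0\big\},$$
$$\varepsilon_\star(\kappa)=\inf\{\varepsilon>0:\Gamma(\varepsilon)^2\ge\kappa\}.$$
Let $\Psi$ be the set of bounded nonincreasing functions with two bounded continuous derivatives. The *convex information* is
$$I_\star=\sup\Big\{\frac{D(\psi)^2}{\mathbb E\psi(M)^2}:\ \psi\in\Psi,\ \mathbb E\psi(M)^2>0,\ \mathbb E[M\psi(M)]\ge0\Big\},$$
where $D(\psi)=\mathbb E[M\psi(M)-\psi'(M)]$. It may be infinite.

The problem defining $\Gamma$ has an explicit solution. Let $\Pi$ be the projection onto nonincreasing functions in $L^2$ of the law of $W$. Put
$$T_\omega(w)=\mathbb E[\omega M-G\mid W=w],\qquad \omega_\varepsilon\in\operatorname*{argmin}_{\omega\ge\varepsilon}\|\Pi T_\omega\|,\qquad \xi_\varepsilon=\varepsilon\,\Pi T_{\omega_\varepsilon}.$$

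*Lemma 1:*

(a) The minimizer exists, and $\omega_\varepsilon\le\Gamma(\varepsilon)/\mu$. With functions evaluated at $W$,
$$\mathbb E\xi_\varepsilon^2=\varepsilon^2\Gamma(\varepsilon)^2,\qquad \mathbb E[(\varepsilon M-G)\xi_\varepsilon]=\varepsilon\Gamma(\varepsilon)^2,\qquad \mathbb E[M\xi_\varepsilon]\ge0.$$
Every nonincreasing $\zeta\in L^2$ satisfies
$$\mathbb E[(\omega_\varepsilon M-G)\zeta]\le\varepsilon^{-1}\mathbb E[\xi_\varepsilon\zeta]\le\Gamma(\varepsilon)\|\zeta\|.\tag{III.1}$$

(b) The difference quotients of $\xi_\varepsilon$ lie in $(-1,0]$ and are bounded away from $-1$ on compact sets.

(c) $\Gamma$ is continuous, and $\mu^2\varepsilon^2\le\Gamma(\varepsilon)^2\le I_\star\varepsilon^2$. Also $\Gamma(\varepsilon)^2\le C\varepsilon$ for $\varepsilon\le1$.

By (c), $\Gamma(\varepsilon_\star(\kappa))^2=\kappa$, the function $\varepsilon_\star$ is left-continuous, and
$$\max\big\{c\min(\kappa,1),\sqrt{\kappa/I_\star}\big\}\le\varepsilon_\star(\kappa)\le\sqrt\kappa/\mu.\tag{III.2}$$

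*Theorem 1:* In Setting R or S, for every $\delta\in(0,1)$,
$${\rm P}\Big(\hat\varepsilon\ge(1-\delta)\,\varepsilon_\star\big((1-\delta)k/n\big)\Big)\to1.$$

To construct the optimal loss, fix $\kappa$ and write $\varepsilon=\varepsilon_\star(\kappa)$ and $\xi=\xi_\varepsilon$. An antiderivative of $-\xi$ is convex with a 1-Lipschitz derivative. It is therefore the Moreau envelope of a closed convex function $L_{\rm opt}$, which may take the value $+\infty$ and satisfies
$$L_{\rm opt}'\big(w+\xi(w)\big)=-\xi(w).\tag{III.3}$$
Clipping its slopes gives a Lipschitz loss, which we pair with a ridge parameter:
$$L_B(m)=\sup_{|v|\le B}\{vm-L_{\rm opt}^*(v)\},\qquad 2\lambda_{0,B}=\mathbb E[M\xi(W)]+1/B.$$

*Theorem 2:* In Setting R, suppose $p/n\to\kappa\in(0,\infty)$.

(a) $\hat\varepsilon\to\varepsilon_\star(\kappa)$ in probability.

(b) For every $\delta>0$ and all sufficiently large fixed $B$, the solution with loss $L_B$ and parameter $\lambda_{0,B}$ has error within $\delta$ of $\varepsilon_\star(\kappa)$ with probability tending to one.

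(c) Suppose $\xi$ is not constant. There is $\delta_0>0$ such that, with probability tending to one, every hinge-loss solution, for every $\lambda_0$, has error at least $\varepsilon_\star(\kappa)+\delta_0$. The function $\xi$ is nonconstant in the single-index model whenever $\eta(t)\ge\eta(-t)$ for all $t>0$.

*Theorem 3:* In Setting R with $p=o(n)$, and in Setting S,
$$\frac nk\,\hat\varepsilon^{\,2}\to\frac1{I_\star}\quad\text{in probability},$$
where $1/\infty=0$. Fixed smooth Lipschitz losses with deterministic tuning parameters come arbitrarily close to this limit.

## IV. Computation of the Optimal Kernel

When $f$ is known, only one-dimensional calculations are needed. If $F$ is the distribution function of $W$, then $(\Pi T_\omega)\circ F^{-1}$ is the derivative of the least concave majorant of
$$u\mapsto\int_0^uT_\omega(F^{-1}(t))\,dt.$$
A convex search over $\omega$ gives $\Gamma(\varepsilon)$. The first root of $\Gamma(\varepsilon)^2=\kappa$ then gives the loss through (III.3).

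By Lemma 1(b), $L_B'$ is locally Lipschitz, so $L_B''$ is a nonnegative integrable function. Thus $L_B$ is a DCSVM loss with kernel proportional to $L_B''(1-\cdot)$, plus an affine term.

When $f$ is unknown, enumerate all pairs consisting of a maximum of finitely many rational affine functions and a rational $\lambda_0>0$. Hold out $\lceil\sqrt n\rceil$ observations and fit the first $\lceil\log n\rceil$ pairs on the rest. Return the nonzero fit with the largest held-out average of $y\mathbf x^{\rm T}\boldsymbol\beta/\|\boldsymbol\beta\|$.

*Corollary 1:* Under the conditions of Theorem 2, the error of this rule converges in probability to $\varepsilon_\star(\kappa)$.

This rule shows that the limit is attainable without knowledge of the link. It is not designed for small samples.

## V. Examples

### A. Gaussian Classes and the Logistic Link

For $M\sim N(\mu,1)$, the variable $\varepsilon M-G$ is independent of $W$. Hence $\Gamma(\varepsilon)=\mu\varepsilon$, the optimal loss is linear, and the mean of the $y_i\mathbf x_i$ is optimal in Setting R.

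For a logistic link, $f=2\phi\eta$, and integration by parts gives $D(\psi)=\mathbb E[\psi\,\eta'/\eta]$. The function $\eta'/\eta$ lies in $\Psi$ and satisfies $\mathbb E[M\eta'/\eta]=0$. By Cauchy–Schwarz, $I_\star$ is the Fisher information $\mathbb E(\eta'/\eta)^2$, and the logistic loss attains the supremum defining it.

### B. Randomly Flipped Labels

In the single-index model, let $y={\rm sign}(\mathbf x^{\rm T}\boldsymbol\theta)$ be flipped independently with probability $q\in(0,1/2)$. Then $f$ jumps at zero, and
$$D(\psi)=2(1-2q)\phi(0)\psi(0).$$
Normalize $\psi(0)=1$. The constraint $\mathbb E[M\psi]\ge0$ and Chebyshev's association inequality give
$$q\,\mathbb E|G|\le(1-q)\,\mathbb E[|G|\psi(|G|)]\le(1-q)\,\mathbb E|G|\;\mathbb E\psi(|G|).$$
Consequently $\mathbb E\psi(M)^2\ge q+q^2/(1-q)=q/(1-q)$.

Equality is approached by functions that equal 1 on $(-\infty,0]$ and fall to $q/(1-q)$ just to the right of zero. These are one-sided smoothings of the leaky ReLU loss, used for noisy halfspaces in [5]. Theorem 3 gives
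$$\hat\varepsilon^{\,2}=(1+o_p(1))\,\frac{\pi q}{2(1-q)(1-2q)^2}\,\frac kn.$$

In contrast, a minimizer of the training error has angular error $O_p(p\log n/n)$ [11]. In Setting R with $p\log^2n=o(n)$, every convex margin classifier therefore has a suboptimal rate, even when an oracle chooses its loss.

## VI. Discussion

Under the models considered here, a one-dimensional projection determines the best accuracy of convex margin minimization. In the proportional regime it also gives a statistical reason to smooth the hinge loss: the optimal loss has no kink.

The proofs use isotropic Gaussian noise and omit the intercept. The optimal kernel need not belong to the symmetric family of [16]. Attainment without knowledge of the link is proved only for $p/n\to\kappa>0$. Assumption 2 excludes vectors whose nonzero entries all have the same magnitude. The exponent in $k\ge\ell^{20}$ has not been optimized.

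## Appendix

### A. Proof of Lemma 1

(a) Constants are nonincreasing, so $\|\Pi T_\omega\|\ge\mathbb ET_\omega=\omega\mu$. Hence a minimizer exists. Write $\omega=\omega_\varepsilon$ and $T=T_\omega$.

The gradient of $T\mapsto\|\Pi T\|^2/2$ is $\Pi T$. Optimality in $\omega$ therefore gives $\mathbb E[M\,\Pi T]\ge0$, with equality if $\omega>\varepsilon$.

Projection onto a closed convex cone satisfies $\mathbb E[T\zeta]\le\mathbb E[(\Pi T)\zeta]$ for $\zeta$ in the cone, with equality at $\zeta=\Pi T$. The inequality shows $\Gamma(\varepsilon)\le\|\Pi T\|$, and the feasible function $\Pi T/\|\Pi T\|$ attains this value. Part (a) follows.

(b) Let $\hat M(w)=\mathbb E[M\mid W=w]$. Then
$$\varepsilon T(w)=(1+\varepsilon\omega)\hat M(w)-w,\qquad \hat M'(w)=\varepsilon^{-2}{\rm Var}(M\mid W=w)>0.$$
By the concave-majorant representation, $\Pi T$ is continuous, and at each point it either equals $T$ or is locally constant.

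Suppose $w_1<w_2$ and $\Pi T(w_1)>\Pi T(w_2)$. Moving to the inner endpoints of the two level sets gives $w_1\le w_1'<w_2'\le w_2$ with $T(w_j')=\Pi T(w_j)$. The display above now proves (b).

(c) The constant function gives $\Gamma(\varepsilon)\ge\mu\varepsilon$.

For a bounded feasible $\zeta$, put $\psi(m)=\mathbb E\zeta(m+\varepsilon G)\in\Psi$. Then $\mathbb E\psi(M)^2\le1$ and $\mathbb E[M\psi(M)]\ge0$. Gaussian integration by parts gives $\mathbb E[(\varepsilon M-G)\zeta]=\varepsilon D(\psi)$. Bounded functions suffice in the definition of $\Gamma$, since one can truncate and add a small constant. Thus $\Gamma(\varepsilon)^2\le I_\star\varepsilon^2$.

By (b), replacing $W$ with $M+\varepsilon'G$ changes $\xi_\varepsilon(W)$ by at most $|\varepsilon'-\varepsilon|$ in $L^2$. Adding the constant $C|\varepsilon'-\varepsilon|$ restores the sign constraint. So $\Gamma(\varepsilon')\ge\Gamma(\varepsilon)-C|\varepsilon'-\varepsilon|$ on compact subsets of $(0,\infty)$, which proves continuity.

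Finally, (a) and integration by parts give $\Gamma^2=\mathbb E[M\xi_\varepsilon]-\mathbb E\xi_\varepsilon'$. The density of $W$ is bounded, so
$$-\mathbb E\xi_\varepsilon'\le{\rm P}(|\xi_\varepsilon|>2\varepsilon)+C\varepsilon\le\Gamma^2/4+C\varepsilon.$$
Also $\mathbb E[M\xi_\varepsilon]\le C\varepsilon\Gamma$. Hence $\Gamma^2\le C\varepsilon$ for $\varepsilon\le1$. □

### B. Proof of Theorem 1

Let $\mathbf M=(M_i)$, and let $\mathbf Z$ have rows $\mathbf z_i^{\rm T}$. Let $\mathbf g$ and $\mathbf h$ be independent standard Gaussian vectors in $\mathbb R^n$ and $\boldsymbol\theta^\perp$.

*a) Gaussian comparison.* We use Gordon's inequality [8], [15] in the following form. For countable families $\mathbf u_\alpha\perp\boldsymbol\theta$, $\mathbf v_{\alpha j}\in\mathbb R^n$ and $Q_{\alpha j}\in\mathbb R$,
$$\begin{aligned}&{\rm P}\big(\exists\alpha\ \forall j:\ \mathbf v_{\alpha j}^{\rm T}\mathbf Z\mathbf u_\alpha+Q_{\alpha j}\le0\big)\\&\quad\le2\,{\rm P}\big(\exists\alpha\ \forall j:\ \|\mathbf u_\alpha\|\mathbf g^{\rm T}\mathbf v_{\alpha j}+\|\mathbf v_{\alpha j}\|\mathbf h^{\rm T}\mathbf u_\alpha+Q_{\alpha j}\le0\big).\end{aligned}\tag{B.1}$$
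The same holds with the roles of $\mathbf u$ and $\mathbf v$ exchanged. We apply it conditionally on $\mathbf M$. In each application the expressions are continuous in the nondiscrete indices, so countable dense index sets suffice.

*b) Estimates for the auxiliary vectors.* Let $r$ range over the positive multiples of $1/n$ not exceeding $\sqrt{k/n}/\mu+1/n$. Three properties hold on an event $\mathcal E$ whose probability tends to one.

**(E1)** We have $|M_i|,|g_i|\le C\sqrt\ell$ for all $i$. Moreover, for all real $b,t$ and all bounded monotone $\zeta$, with $V=bM+tG$ and $V_i=bM_i+tg_i$,
$$\Big|\sum_iX_i\zeta(V_i)-n\mathbb E[X\zeta(V)]\Big|\le C\ell^2\Big(\|\zeta\|_\infty+\sqrt{n\mathbb E\zeta(V)^2}\Big),\tag{B.2}$$
$$\sum_i\zeta(V_i)^2\ge(1-1/\ell)\,n\mathbb E\zeta(V)^2-C\ell^2\|\zeta\|_\infty^2.\tag{B.3}$$
Here $(X,X_i)$ is either $(M,M_i)$ or $(G,g_i)$.

To prove this, use the relative Vapnik–Chervonenkis inequality [3]. With probability at least $1-1/n$, the number of points $(M_i,g_i)$ in any intersection $A$ of two half-planes differs from $n{\rm P}(A)$ by at most $C(\sqrt{n{\rm P}(A)\ell}+\ell)$. Integrating over the level sets of $\zeta^2$ gives (B.3).

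Integrating over the level sets of $X$ up to $C\sqrt\ell$ bounds the deviation of $X1_H$ by $C\ell(\sqrt{n{\rm P}(H)}+\sqrt\ell)$ for every half-plane $H$. Now integrate over the level sets of the positive and negative parts of $\zeta$. Use the bound $n{\rm P}(|\zeta(V)|>z)\le\min\{n,\,n\mathbb E\zeta(V)^2/z^2\}$ and split the integral at $z=\|\zeta\|_\infty/\sqrt n$. This gives (B.2).

**(E2)** Define
$$U(r,N)=\{\mathbf u\perp\boldsymbol\theta:\|\mathbf u\|\le r,\ \|\boldsymbol\theta+\mathbf u\|_1\le N\},\qquad w(r,N)=\mathbb E\max_{U(r,N)}\mathbf h^{\rm T}\mathbf u.$$
Where the set is nonempty, $w(r,\cdot)$ is nondecreasing with values in $[0,r\sqrt p]$. It is continuous, by concavity and compactness.

In Setting S, choose at most $\sqrt p+2$ grid values of $N$, running from the smallest feasible value to $\infty$, such that consecutive values $N,N^+$ satisfy $w(r,N^+)\le w(r,N)+r$. In Setting R, take $N=N^+=\infty$. Gaussian concentration and a union bound give, at all grid points,
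$$\Big|\max_{U(r,N)}(\pm\mathbf h^{\rm T}\mathbf u)-w(r,N)\Big|\le Cr\sqrt\ell.$$

**(E3)** There is a deterministic $\delta_n\to0$ with the following property. For all $\mathbf u\in U(r,N)$, $x\in[0,r]$ and $b\in[1-r,1]$, the set
$$U'=\{\mathbf u'\perp\boldsymbol\theta:\|\mathbf u'\|\le r+x,\ \|b\boldsymbol\theta+\mathbf u'\|_1\le N\}$$
contains a point with $\mathbf h^{\rm T}\mathbf u'\ge\mathbf h^{\rm T}\mathbf u+(1-\delta_n)x\sqrt k$.

In Setting R, take $\mathbf u'=\mathbf u+x\mathbf h/\|\mathbf h\|$.

In Setting S, $r\to0$ uniformly. Let $S$ be the support of $\boldsymbol\theta$, and put
$$\boldsymbol\sigma={\rm sign}(\boldsymbol\theta),\qquad \boldsymbol\sigma_\perp=\boldsymbol\sigma-\|\boldsymbol\theta\|_1\boldsymbol\theta,\qquad s_\perp=\|\boldsymbol\sigma_\perp\|^2=s-\|\boldsymbol\theta\|_1^2.$$
Let $s_1=\lceil s\sqrt{\log(p/s)}\rceil$ and $x'=x/(1+\sqrt{s/s_1})$. First add
$$\mathbf d=-(1-b)\boldsymbol\theta-x'\boldsymbol\sigma_\perp/\sqrt{s_\perp}$$
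to $\boldsymbol\theta+\mathbf u$. Assumption 2 gives $|d_j|\le Cr|\theta_j|$. It also shows that $|u_j|\le|\theta_j|/2$ for all but $Cr^2s$ indices in $S$. Off these exceptional indices the signs on $S$ remain those of $\boldsymbol\theta$, so the change in $\ell_1$ norm is at most
$$\boldsymbol\sigma^{\rm T}\mathbf d+Cr\sqrt s\,\|\mathbf d\|\le-(1-Cr)x'\sqrt{s_\perp}.$$

Next spread $\ell_1$ mass $(1-Cr)x'\sqrt{s_\perp}$ evenly over the $s_1$ coordinates outside $S$ with largest $|h_j|$, using the signs of $h_j$. The total change in $\mathbf u$ has norm at most $x$. With probability tending to one, all these $|h_j|$ exceed $(1-o(1))\sqrt{2\log(p/s)}$, and $|\mathbf h^{\rm T}\boldsymbol\sigma_\perp|\le C\sqrt{s_\perp\ell}$. This proves (E3).

*c) Two inequalities valid for all losses.* Fix grid values $r,N,N^+$, and set
$$w=w(r,N),\qquad \rho=w+r\ell^7,\qquad W=M+rG.$$
For $\mathbf c,\boldsymbol\psi\in\mathbb R^n$ with $\|\boldsymbol\psi\|=\rho$, define
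$$L(m)=\max_i(c_i-\psi_im),\qquad e(z)=\min_m\{L(m)+(m-z)^2/2\},\qquad \xi=-e'.$$
In this subsection $\xi$ denotes this function. It is nonincreasing, 1-Lipschitz and bounded by $\rho$. Let $\tilde\xi$ be $\xi$ clipped at $\pm\rho/\ell^2$, and put
$$R^2=n\mathbb E\tilde\xi(W)^2,\qquad \Delta=C\ell^4r(\rho+R).$$
Note that $n\mathbb E\xi(W)^2\le\ell^4R^2$.

Let $C_1$ be a large constant and $r'=r+r/\{(1+C_1)\ell^2\}$. For each $r$, fix a deterministic $\omega\in[r',C_1]$. We use two values of $x$:
$$x\in\Big\{0,\ \frac{r'-r}{1+r'\omega}\Big\},\qquad b=1-\omega x,\qquad W'=bM+(r+x)G.$$
Both satisfy $x+1-b\le r/\ell^2$. For the nonzero value, $x\ge cr/\ell^2$ and $W'=b(M+r'G)$.

Compare the Gaussian densities of $W'$ and $W$ given $M$, on the region $|M|,|G|\le C\sqrt\ell$. For bounded $\chi\ge0$ this gives
$$\mathbb E\chi(W')\le(1+C/\ell)\,\mathbb E\chi(W)+n^{-2}\|\chi\|_\infty.\tag{B.4}$$
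The same bound holds along the segment from $(1,r)$ to $(b,r+x)$.

Also, $\mathbb E\xi(V)^2\le2\mathbb E\xi(V+Y)^2$ whenever $Y$ is symmetric and independent of $V$. This is because $|\xi|$ is nondecreasing in at least one direction from every point.

Define
$$A(b,t)=\sum_ie(M_i)+n\mathbb E[e(bM+tG)-e(M)].$$
Integrate (B.2) along the path $(1,0)\to(1,r)\to(b,r+x)\to(b,t)$, whose length is $O(r)$. The two preceding bounds control the second moments along it. On $\mathcal E$ we obtain
$$\Big|\sum_ie(bM_i+tg_i)-A(b,t)\Big|\le\Delta,\qquad 0\le t\le r+x.\tag{B.5}$$

Put $E=\big((1-1/\ell)R-w-C\rho/\ell\big)_+$. After enlarging the constant in $\Delta$, we claim that with probability tending to one the following hold for all these choices:
$$\sum_iL(M_i+\mathbf z_i^{\rm T}\mathbf u)\ge A(1,r)-\frac{w^2}2+\frac{E^2}2-\Delta\tag{B.6}$$
for every $\mathbf u\in U(r,N^+)$ with $\|\mathbf u\|\ge r-1/n$, and
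$$\sum_ic_i-\max_{\mathbf u'\in U'}\boldsymbol\psi^{\rm T}(b\mathbf M+\mathbf Z\mathbf u')\le A(b,r+x)+\frac{\rho^2}2-\rho w-(1-\delta_n)\rho x\sqrt k+\Delta.\tag{B.7}$$

For (B.6), write the left side as $\sup_{\mathbf v}\{\mathbf v^{\rm T}(\mathbf M+\mathbf Z\mathbf u)-\sum_iL^*(v_i)\}$. Apply (B.1), with $\mathbf u$, the loss and the grid values forming the outer index. In the auxiliary expression, choose $v_i=-\xi(W_i)$, where $W_i=M_i+rg_i$. Since $v_iW_i-L^*(v_i)=e(W_i)+v_i^2/2$, its value on $\mathcal E$ is at least
$$\sum_ie(W_i)+\frac{\|\mathbf v\|^2}2-\|\mathbf v\|(w+Cr\sqrt\ell)-\frac{|\mathbf g^{\rm T}\mathbf v|}n.$$
The bounded density of $W$ gives $|\mathbb E[G\xi(W)]|=r|\mathbb E\xi'(W)|\le Cr\rho$. By (B.2) and $r\ge1/n$, the last term is therefore $O(\Delta)$. By (B.3) applied to $\tilde\xi$, we have $\|\mathbf v\|\ge(1-1/\ell)R-C\rho/\ell$. Completing the square and using (B.5) shows that the auxiliary value strictly exceeds the right side of (B.6). So (B.6) fails with probability at most $2{\rm P}(\mathcal E^c)$.

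For (B.7), apply (B.1) with the roles exchanged and $\mathbf u'$ as the inner index. The auxiliary expression at $\mathbf u'$ is
$$\sum_i\big\{c_i-\psi_i(bM_i+\|\mathbf u'\|g_i)\big\}-\rho\,\mathbf h^{\rm T}\mathbf u'.$$
Since $c_i-\psi_iz\le e(z)+\psi_i^2/2$, this is at most
$$\sum_ie(bM_i+\|\mathbf u'\|g_i)+\rho^2/2-\rho\,\mathbf h^{\rm T}\mathbf u'.$$
Choose $\mathbf u'$ by applying (E3) to a maximizer of $\mathbf h^{\rm T}\mathbf u$ over $U(r,N)$. Jensen's inequality gives $A(b,\|\mathbf u'\|)\le A(b,r+x)$. Now (E2) and (B.5) show that (B.7) also fails with probability at most $2{\rm P}(\mathcal E^c)$.

*d) Application to a solution.* By (III.2), it suffices to consider solutions with error $\varepsilon\le\sqrt{k/n}/\mu$. Rescale the argument of the loss so that the solution is $\boldsymbol\beta=\boldsymbol\theta+\mathbf u$ with $\|\mathbf u\|=\varepsilon$. Choose grid values with
$$\varepsilon<r\le\varepsilon+1/n,\qquad\text{and in Setting S,}\quad N\le\|\boldsymbol\beta\|_1\le N^+.$$

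The optimality conditions supply subgradients $-\psi_i$ of the loss at $m_i=\mathbf a_i^{\rm T}\boldsymbol\beta$ such that
$$\sum_i\psi_i\mathbf a_i=\nu\boldsymbol\beta+\nu_1\boldsymbol\gamma,\qquad \nu,\nu_1\ge0,\quad \boldsymbol\gamma\in\partial\|\boldsymbol\beta\|_1.$$
In Setting R, $\nu_1=0$. Our definition of a solution ensures $\boldsymbol\psi\ne\mathbf 0$. Multiply the objective by a positive number so that $\|\boldsymbol\psi\|=\rho$. Let $c_i-\psi_im$ be the corresponding supporting line at $m_i$. Their maximum $L$ satisfies $L(m_i)=c_i-\psi_im_i$.

In Setting S, $\gamma_j=\sigma_j$ for all but $Cr^2s$ indices of $S$, so $\boldsymbol\gamma^{\rm T}\boldsymbol\theta\ge0$ for large $n$. In both settings, then, $\nu\le\boldsymbol\psi^{\rm T}\mathbf M\le C\rho\sqrt{n\ell}$. For every $\mathbf u'\in U'$,
$$\boldsymbol\psi^{\rm T}(b\mathbf M+\mathbf Z\mathbf u')-\sum_i\psi_im_i\le\nu\{(r-\varepsilon)\varepsilon-(\omega-\varepsilon)x\}\le C\rho r.$$
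So the left side of (B.7) is at least the left side of (B.6) minus $C\rho r$. Combining the two inequalities gives
$$n\mathbb E[e(W')-e(W)]\ge(1-\delta_n)\rho x\sqrt k+\frac{E^2-(\rho-w)^2}2-3\Delta.\tag{B.8}$$

First take $x=0$. Then $E\le\rho-w+\sqrt{6\Delta}$. Since $r\le\rho/\ell^7$, we have $\Delta\le C\rho(\rho+R)/\ell^3$. It follows that $R\le(1+C/\ell)\rho$, and hence $\Delta\le C\ell^4r\rho$.

Now take the nonzero $x$. Convexity gives $e(W')-e(W)\le x(\omega M-G)\xi(W')$. Also $(\rho-w)^2\le\rho r\ell^7$. Dividing (B.8) by $x$ yields
$$n\mathbb E[(\omega M-G)\xi(W')]\ge(1-\delta_n)\rho\sqrt k-C\rho\ell^9.$$
By (B.4), $n\mathbb E\tilde\xi(W')^2\le(1+C/\ell)\rho^2$. Hence $\xi(W')\ne\tilde\xi(W')$ with probability at most $C\ell^4/n$. As $M$ and $G$ are sub-Gaussian, replacing $\xi$ by $\tilde\xi$ changes the left side by at most $C\rho\ell^{9/2}$.

Since $k\ge\ell^{20}$, the nonincreasing function $\zeta(z)=\tilde\xi(bz)$ satisfies, uniformly over solutions,
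$$\mathbb E[(\omega M-G)\zeta(M+r'G)]\ge(1-o(1))\frac{\rho\sqrt k}n,\qquad \mathbb E\zeta(M+r'G)^2\le(1+o(1))\frac{\rho^2}n.\tag{B.9}$$

Choose $\omega=\omega_{r'}$. This is permitted for large $C_1$, by Lemma 1(a) and the bound $\Gamma(r')^2\le1+r'^2\mathbb EM^2$. Then (III.1) and (B.9) give $\Gamma(r')^2\ge(1-o(1))k/n$. For large $n$,
$$(1+\ell^{-2})(\varepsilon+1/n)\ge r'\ge\varepsilon_\star((1-\delta)k/n).$$
The right side is at least $ck/n\gg1/n$ by (III.2), and the theorem follows. □

### C. Proof of Theorem 2 and Corollary 1

Part (a) follows from Theorem 1, the left continuity of $\varepsilon_\star$, and part (b). Write $\varepsilon=\varepsilon_\star(\kappa)$, $W=M+\varepsilon G$, $\xi=\xi_\varepsilon$ and $\nu=\mathbb E[M\xi]$. Lemma 1 gives
$$\mathbb E\xi^2=\kappa\varepsilon^2,\qquad -\mathbb E[G\xi]=\varepsilon(\kappa-\nu).\tag{C.1}$$

*Part (b).* For $t\ge0$, define the convex function
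$$H_B(b,t)=\mathbb E\sup_{|v|\le B}\Big\{v(bM+tG)-L_{\rm opt}^*(v)-\frac{tv^2}{2\varepsilon}\Big\}-\frac{\kappa\varepsilon t}2+\lambda_{0,B}(b^2+t^2).$$
Define $H_\infty$ by removing the constraint on $v$ and replacing $\lambda_{0,B}$ with $\nu/2$. It is finite for $t>0$. By monotone convergence and convexity, $H_B\to H_\infty$ locally uniformly there.

We first show that $(1,\varepsilon)$ is the unique minimizer of $H_\infty$ on $t>0$. Substituting $v=-\xi(W)$ and using (C.1) gives
$$H_\infty(b,t)\ge H_\infty(1,\varepsilon)+\frac\nu2\{(b-1)^2+(t-\varepsilon)^2\}.$$
This settles the case $\nu>0$.

If $\nu=0$, then $\xi$ is nonconstant. So $\xi'(W)<0$ with positive probability, and on that event $\partial L_{\rm opt}^*(-\xi(W))=\{W+\xi(W)\}$. Equality above requires $-\xi(W)$ to attain the supremum almost surely. On the same event this forces
$$(b-t/\varepsilon)M+(t/\varepsilon-1)(W+\xi(W))=0.$$
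Given $W$, the variable $M$ has a density, so $b=t/\varepsilon$. The map $w\mapsto w+\xi(w)$ is strictly increasing, so $t=\varepsilon$.

Let $J(b,\mathbf u)$ be the objective (II.1) with $L_B$ and $\lambda_{0,B}$. Its minimizer lies in a fixed bounded set with probability tending to one. Indeed, $L_B$ is Lipschitz, $\lambda_{0,B}>0$, and the matrix with rows $\mathbf a_i^{\rm T}$ has norm at most $C\sqrt n$ with probability tending to one.

Apply (B.1) to the conjugate representation of $L_B$, and use $\|\mathbf v\|\|\mathbf h\|\le\|\mathbf v\|^2/(2\varepsilon)+\varepsilon\|\mathbf h\|^2/2$. The uniform law of large numbers in $(b,t)$ gives
$$J(b,\mathbf u)\ge H_B(b,\|\mathbf u\|)-o_p(1)\quad\text{uniformly on bounded sets}.\tag{C.2}$$

For the opposite direction, evaluate the Lagrangian at $b=1$ and $\|\mathbf u\|=\varepsilon$. Convex duality gives
$$\min J\le\frac1n\sup_{\boldsymbol\psi}\Big\{-\sum_iL_B^*(-\psi_i)-\boldsymbol\psi^{\rm T}\mathbf M-\varepsilon\|\mathbf Z^{\rm T}\boldsymbol\psi\|\Big\}+\lambda_{0,B}(1+\varepsilon^2).$$
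By (B.1) with the roles exchanged, it suffices to bound the supremum with $\|\mathbf Z^{\rm T}\boldsymbol\psi\|$ replaced by $\|\boldsymbol\psi\|\|\mathbf h\|+\mathbf g^{\rm T}\boldsymbol\psi$. That supremum is at most $\sum_iL_B(W_i+d_i)$ for any $\mathbf d$ with $\|\mathbf d\|\le\varepsilon\|\mathbf h\|$, where $W_i=M_i+\varepsilon g_i$.

Let $\xi_B$ be $\xi$ clipped at $\pm B$. Since $\mathbb E\xi_B^2\le\kappa\varepsilon^2$, we may take $d_i=(1-o_p(1))\xi_B(W_i)$. This yields
$$\min J\le H_B(1,\varepsilon)+\tfrac12(\kappa\varepsilon^2-\mathbb E\xi_B^2)+o_p(1).\tag{C.3}$$

Fix a small disc around $(1,\varepsilon)$. By uniqueness, local uniform convergence and convexity, there is $c>0$ such that $H_B\ge H_B(1,\varepsilon)+c$ outside the disc for all large $B$. The middle term of (C.3) tends to zero as $B\to\infty$. So (C.2) and (C.3) place the minimizing pair $(b,\|\mathbf u\|)$ inside the disc with probability tending to one.

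*Part (c).* The supporting lines of a rescaled hinge loss all pass through its kink. For such a loss, the function $\zeta$ in (B.9) is a line of slope $-b$ clipped at two levels, where $b\to1$.

Use Appendix B with $\omega=\max(\omega_\varepsilon,r')$. Suppose the claim fails. By Theorem 1, along a subsequence there are then hinge-loss solutions satisfying (B.9) with $r'\to\varepsilon$. In Setting R, $\rho=(1+o(1))r\sqrt p$. Since the corresponding functions $\zeta_n$ are 1-Lipschitz,
$$\mathbb E[(\omega_\varepsilon M-G)\zeta_n(W)]\ge\kappa\varepsilon-o(1),\qquad \mathbb E\zeta_n(W)^2\le\kappa\varepsilon^2+o(1).$$
By (III.1) and (C.1), $\zeta_n\to\xi$ in $L^2$. The convergence is also pointwise, because these functions are 1-Lipschitz and $W$ has a positive density. Hence $\xi$ either is constant or has slope $-1$ on an interval. Lemma 1(b) excludes the second possibility, a contradiction.

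It remains to treat the single-index model. If $\xi$ were constant, then $\mathbb E[M\xi]>0$, so $\omega_\varepsilon=\varepsilon$ and $\xi=\varepsilon^2\mu$. Applying (III.1) to $1_{(-\infty,0]}$ would give
$$\mathbb E[(\varepsilon M-G)1_{\{W\le0\}}]\le\varepsilon\mu\,{\rm P}(W\le0).$$
We can write $W=yX_1$ and $\varepsilon M-G=yX_2$, where $X_1,X_2$ are independent centered Gaussian projections of $\mathbf x$. Since $y1_{\{yX_1\le0\}}=(y-{\rm sign}\,X_1)/2$, the left side equals $\varepsilon\mu/2$. But the condition on $\eta$, together with $\mu>0$, gives ${\rm P}(W\le0)<1/2$. So $\xi$ is nonconstant.

*Corollary 1.* For every $\delta>0$, the enumeration contains a pair $(L,\lambda_0)$ with $|L(m)-L_B(m)|\le\delta(1+|m|)$ and $|\lambda_0-\lambda_{0,B}|\le\delta$. With probability tending to one, the two objectives differ by at most $C\delta$ on bounded sets. By strong convexity, their minimizers differ by at most $C_B\sqrt\delta$ for small $\delta$. Thus the list eventually contains fits with error arbitrarily close to $\varepsilon$.

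Each held-out score has mean $\mu\cos\angle(\boldsymbol\beta,\boldsymbol\theta)$ and variance $O(n^{-1/2})$. By Chebyshev's inequality and a union bound, all $\lceil\log n\rceil$ scores are uniformly consistent. This gives the upper bound, and Theorem 2(a) gives the lower bound. □

### D. Proof of Theorem 3

Theorem 1 and (III.2) give the lower bound.

For the upper bound, fix $\delta>0$ and $\psi\in\Psi$ with $\nu=\mathbb E[M\psi(M)]>0$. Such functions approach the supremum defining $I_\star$, since a small positive constant can be added to $\psi$. Take $L'=-\psi$ and put $\tau^2=\mathbb E\psi(M)^2/n$.

In Setting R, let $\lambda=\lambda'=0$. In Setting S, let
$$\lambda=(1+\delta)\tau\sqrt{2\log(p/s)},\qquad \lambda'=(1+\delta/2)\tau\sqrt{2\log(p/s)}.$$
In both settings, take $2\lambda_0=\nu-\lambda\|\boldsymbol\theta\|_1$, which tends to $\nu$.

Write the minimizer as $\boldsymbol\theta+\mathbf d$, and let $\mathbf u$ be the part of $\mathbf d$ orthogonal to $\boldsymbol\theta$. Put $\mathbf V=n^{-1}\sum_i\psi(M_i)\mathbf a_i-\nu\boldsymbol\theta$ and
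$$Q=\frac1n\sum_i\{\psi(M_i)-\psi(M_i+\mathbf a_i^{\rm T}\mathbf d)\}\,\mathbf a_i^{\rm T}\mathbf d+2\lambda_0\|\mathbf d\|^2.$$
Taking the inner product of the optimality condition with $\mathbf d$ gives
$$Q\le\mathbf V^{\rm T}\mathbf d-\lambda\boldsymbol\sigma_\perp^{\rm T}\mathbf u-\lambda\|\mathbf d_{S^c}\|_1.$$

The component of $\mathbf V$ along $\boldsymbol\theta$ is $O_p(\tau)$. Given $\mathbf M$, its orthogonal part is isotropic Gaussian with coordinate variance $(1+o_p(1))\tau^2$. In Setting R, this gives $\|\mathbf V\|=(1+o_p(1))\tau\sqrt k$. In Setting S, a Gaussian tail bound gives
$$\|\mathbf V_S\|^2+\sum_{j\notin S}(|V_j|-\lambda')_+^2=O_p(\tau^2s)=o_p(\tau^2k).$$
In both settings, therefore,
$$Q+(\lambda-\lambda')\|\mathbf d_{S^c}\|_1\le(1+\delta)\tau\sqrt k\,\|\mathbf u\|+o_p(\tau\sqrt k)\|\mathbf d\|.\tag{D.1}$$

Since $Q\ge2\lambda_0\|\mathbf d\|^2$, we obtain $\|\mathbf d\|=O_p(\sqrt{k/n})=o_p(1)$. In Setting S, (D.1) also gives $\|\mathbf d\|_1\le C_\delta\sqrt s\|\mathbf d\|$ with probability tending to one. The unit vectors satisfying this inequality have Gaussian width $O(\sqrt{s\log(ep/s)})$ [12]. Thus in both settings the direction $\mathbf v=\mathbf d/\|\mathbf d\|$ lies in a deterministic set of width $O(\sqrt k)=o(\sqrt n)$. The case $\mathbf d=\mathbf 0$ is trivial.

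Let $\chi_A$ be a Lipschitz function that equals $z^2$ on $[-A,A]$, vanishes outside $[-2A,2A]$, and satisfies $0\le\chi_A(z)\le z^2$. Each summand in $Q$ is nonnegative and $\psi''$ is bounded, so
$$\frac Q{\|\mathbf d\|^2}\ge2\lambda_0-\frac1n\sum_i\psi'(M_i)\chi_A(\mathbf a_i^{\rm T}\mathbf v)-CA^3\|\mathbf d\|.$$
By symmetrization and contraction [10], the average converges to its expectation uniformly over that set of directions. Letting $A\to\infty$ gives
$$Q\ge D(\psi)\|\mathbf u\|^2-o_p(1)\|\mathbf d\|^2.$$
Together with (D.1), this yields
$$\frac nk\,{\rm err}(\boldsymbol\theta+\mathbf d)^2\le(1+\delta)^2\,\frac{\mathbb E\psi(M)^2}{D(\psi)^2}+o_p(1).$$
Taking the infimum over $\delta$ and $\psi$ completes the proof. □
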